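# Robust Basins of Attraction of Sparse Monotone Systems Are Polynomially Equivalent to Monotone Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we characterize the shapes that a basin of attraction of a small monotone network can take robustly. We consider continuous-time cooperative systems with $n$ states in the unit cube, a vector field bounded by one with Lipschitz constant $L$, an additive uncertainty $\sigma$ in every equation, and arbitrary time constants. We first show that $O(n^2L\sigma^{-4}\log(2nL/\sigma))$ explicit Euler steps produce a point that lies, at all large times, between the trajectories for the two extreme parameter values. This number does not depend on the time constants. When the in-degree is bounded and the lowest fixed point is stable and persists under the uncertainty, we deduce that a monotone AND/OR circuit of size polynomial in $nL/\sigma$ describes a set between its two extreme basins. Conversely, every monotone circuit is realized, up to a prescribed clearance, on a cross-section of the basin of a sparse bistable monotone system. As an application, we give an explicit order-convex pattern for which $nL/\sigma$ must be exponential in a power of the dimension for every sparse monotone system, whereas a polynomial suffices with a single inhibitory interaction.

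## I. Introduction

Bistable monotone systems are a standard model of switches in biology [1], [2]. The decision made by a switch is encoded in its basins of attraction. One would therefore like to know which sets these basins can be, and how hard they are to compute when there are many states.

Sootla and Mauroy [3] studied these sets through the dominant eigenfunction of the Koopman operator. They showed that its sublevel sets, like the basin itself, are order-convex. Under simple conditions, they also bounded the basin of a system with uncertain parameters by the basins for the two extreme parameter values. This leads to sampling algorithms that approximate a basin by a union of order intervals (see also [4]). The authors suggested that the approach may suit high dimensions, and they tested it on a system with widely separated time scales. However, no bound was given on the work needed to classify even one sample, and order-convexity says nothing about the size of the system needed to produce a given shape.

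We answer both questions, up to a polynomial, in the setting of parametric uncertainty. Let $\mathcal A_0,\mathcal A_1$ be nonempty subsets of a cube. Let $\mathrm{Bas}$ be the least cost of a sparse monotone system whose basin, on a cross-section, robustly contains $\mathcal A_0$ and excludes $\mathcal A_1$. The cost accounts for the number of states, the Lipschitz constant and the tolerated uncertainty, while time constants are free. Let $\mathrm{Circ}$ be the least cost of separating the same sets by an acyclic circuit of threshold tests, AND gates and OR gates. Our main result (Theorem 4) is that
$$
\tfrac1{112}\,\mathrm{Bas}\le \mathrm{Circ}\le (2\,\mathrm{Bas})^{C}
$$
for an absolute constant $C$. Thus feedback, an infinite time horizon and any hierarchy of time scales together give only a polynomial advantage over an acyclic circuit. Superpolynomial lower bounds for monotone circuits [5]–[7] become unconditional restrictions on the geometry of basins.

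The second inequality is the difficult one. An Euler discretization of a monotone system is a monotone circuit, but its length is not controlled, for two reasons. First, cooperative systems can contain arbitrary unstable dynamics [8], and their transient oscillations can last for a time exponential in the dimension [9]. Second, the fastest state sets the step size and the slowest state sets the horizon, and their ratio is unrestricted. Theorem 1 removes both obstacles. It needs no irreducibility, no hyperbolicity and no gap between time scales. Its proof uses continuous time in an essential way. Indeed, cooperative Boolean networks with synchronous updates can have exponentially long cycles that attract most states [10].

Several lines of earlier work are related. For general dynamical systems, robustness bounds the memory needed to decide reachability, and bounds on running time come from separate hypotheses on the duration or length of trajectories [11]. Discrete-time neural networks with a prescribed running time correspond to circuits [12], and monotone circuit lower bounds have been applied to feedforward monotone networks [13]. In contrast, we allow feedback and assume no time bound. A discrete analogue of our first result is the existence of short paths to fixed points in asynchronous Boolean networks without negative cycles [14]. Convergence of singularly perturbed monotone systems is studied in [15].

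Our scheme slows down the fast states artificially, a known device in multiscale integration [16]. Its analysis starts from the classical observation that a maximum of time shifts of a subsolution is a subsolution. The new ingredient is a counting argument which shows that the slowed states cannot fall behind.

Section II fixes the model, and Section III analyzes the difference scheme. Section IV proves the equivalence with circuits. Section V discusses computation, Section VI contains examples, and Section VII concludes.

## II. Preliminaries

We consider systems
$$
\varepsilon_i\dot x_i=f_i(x)+p_i,\qquad i=1,\dots,n, \tag{1}
$$
with state $x\in\mathcal Q=[0,1]^n$, a constant parameter $p\in\mathcal P=[-\sigma,\sigma]^n$, and arbitrary time constants $\varepsilon_i>0$, the largest of which is $\varepsilon_{\max}$. The flow is $\phi(t,x,p)$. We write $\|\cdot\|$ for the maximum norm, $\preceq$ for the entrywise order, $[x,y]$ for order intervals, and $\mathbf 1$ for the vector of ones. The letter $C$ denotes absolute constants.

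*Monotone Switches.* We use the following assumptions.

- **A1.** On $\mathcal Q$, the map $f$ is $L$-Lipschitz and $\|f\|\le1$, where $L\ge1$ and $0<\sigma\le1$. The cube $\mathcal Q$ is forward-invariant for all $p\in\mathcal P$.
- **A2.** If $x\preceq y$ and $x_i=y_i$, then $f_i(x)\le f_i(y)$.
- **A3.** For every $p\in\mathcal P$, the trajectory $\phi(t,0,p)$ converges to an asymptotically stable fixed point $x^*(p)$, with basin $\mathcal B(p)\subseteq\mathcal Q$. Moreover, $x^*(\sigma\mathbf 1)\in\mathcal B(-\sigma\mathbf 1)$.

A Lipschitz system on an invariant box is brought to the form A1 by rescaling the states and dividing each equation by a constant. Hence $\sigma$ measures uncertainty relative to the rates in each equation. Assumption A2 is the Kamke–Müller condition, which makes the flow increasing in $x$ and $p$ [1]. Assumption A3 expresses persistence of the lower state of the switch. Its last condition is among the hypotheses of [3, Corollary 1].

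**Definition 1.** A system satisfying A1 and A3 is a *switch*, and its *cost* is $nL/\sigma$. It is *monotone* if A2 holds. It is *$d$-sparse* if each $f_i$ depends only on $x_i$ and on at most $d-1$ other states. ◇

Let $\pi:\mathbb R^n\to\mathcal Q$ clip each entry to $[0,1]$. We extend $f$ to $\mathbb R^n$ as $f\circ\pi$, which preserves its bound, its Lipschitz constant and A2.

**Proposition 1.** Under A1 and A2:

(i) if $x\preceq y+r\mathbf 1$ and $|x_i-y_i|\le r$, then $f_i(x)\le f_i(y)+Lr$;

(ii) if $H$ is diagonal with entries in $[0,1/L]$, then $x\mapsto x+Hf(x)$ is increasing. ◇

*Proof:* (i) Let $z$ be $y+r\mathbf 1$ with its $i$-th entry replaced by $x_i$. Then $f_i(x)\le f_i(z)\le f_i(y)+Lr$.

(ii) Let $x\preceq y$, and let $z$ be $y$ with its $i$-th entry replaced by $x_i$. Then $f_i(x)\le f_i(z)\le f_i(y)+L(y_i-x_i)$, which gives the claim. ∎

*Monotone Circuits.* A *monotone circuit* on $\mathbb R^k$ is an acyclic network of tests $\xi_j\ge\theta$ and of AND and OR gates with two arguments. It has one output, and its *size* is the number of tests and gates. The set $\mathcal U$ that it accepts is an upper set. We allow Boolean constants, which can be eliminated without increasing the size unless the output is constant.

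**Definition 2.** Let $\mathcal A_0,\mathcal A_1\subseteq[0,1]^k$ be nonempty.

(i) A circuit *separates them with clearance* $r\in(0,1/2]$ if it rejects $\mathcal A_0+r\mathbf 1$ and accepts $\mathcal A_1-r\mathbf 1$. We let $\mathrm{Circ}(\mathcal A_0,\mathcal A_1)$ be the infimum of $S/r$ over such monotone circuits, where $S$ is the size.

(ii) A *cross-section* is an affine map $\iota:\mathbb R^k\to\mathbb R^n$ with $\iota([0,1]^k)\subseteq\mathcal Q$, each component of which is a nondecreasing function of at most one variable. A switch *separates* the two sets if, for some cross-section $\iota$,
$$
\iota(\mathcal A_0)\subseteq\mathcal B(p),\qquad \iota(\mathcal A_1)\cap\mathcal B(p)=\emptyset\qquad\text{for all }p\in\mathcal P .
$$
We let $\mathrm{Bas}(\mathcal A_0,\mathcal A_1)$ be the infimum of the costs of $3$-sparse monotone switches that separate them. ◇

## III. A Difference Scheme for Arbitrary Time Scales

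In this section we assume only A1 and A2. Put
$$
\delta=\frac{\sigma}{10},\qquad \eta=\frac{\delta}{L},\qquad m=\Big\lceil\frac{3nL}{\delta^3}\Big\rceil .
$$
For $j\in\mathbb Z$, let $t_j=(1+\delta)^j$ and $h_j=(t_j-t_{j-1})/m$, and define a diagonal matrix $H_j$ by
$$
(H_j)_{ii}=\begin{cases}0,& t_{j+1}\le\eta\varepsilon_i,\\ \min\{\eta,\;h_j/\varepsilon_i\},&\text{otherwise.}\end{cases} \tag{2}
$$
We call the state $i$ *frozen* if this entry is $0$, *fast* if it is $\eta$, and *slow* otherwise.

Each entry is nondecreasing in $j$. It equals $0$ for very negative $j$ and $\eta$ for large $j$. If it is nonzero, then $\varepsilon_i<t_{j+1}/\eta$, so
$$
(H_j)_{ii}\ge\frac{\eta h_j}{t_{j+1}}\ge\frac{\eta\delta}{2m}. \tag{3}
$$
Successive slow values of an entry differ by the factor $1+\delta$. By (3), each entry therefore changes at most $2+\log(2m/\delta)/\log(1+\delta)$ times.

**Definition 3.** List the *distinct* nonzero matrices of the sequence $(H_j)$ in order. A *run from* $x^0\in\mathcal Q$ starts at any $w\in\mathcal Q$ with $\|w-x^0\|\le\eta$. For each matrix $H$ in the list, it performs $m$ steps
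$$
w\leftarrow\pi\big(w+H(f(w)+e)\big), \tag{4}
$$
where the error $e$ is arbitrary at each step, subject to $\|e\|\le\delta$. ◇

By the count above, the total number of steps is
$$
K=O\big(n^2L\sigma^{-4}\log(2nL/\sigma)\big), \tag{5}
$$
whatever the time constants are.

**Theorem 1.** Assume A1 and A2, and let $T=5n\varepsilon_{\max}/\delta^3$. The final point $w$ of every run from $x^0$ satisfies
$$
\phi(t,x^0,-\sigma\mathbf 1)\preceq w\preceq\phi(t,x^0,\sigma\mathbf 1)\qquad\text{for all }t\ge T. \tag{6}
$$
◇

A run need not stay close to any trajectory. We show instead that it dominates the maximum of the lower trajectory over a moving window of time. Let
$$
z_i(t)=\phi_i(t,x^0,-\sigma\mathbf 1)-2\eta\max\{0,\,1-Lt/\varepsilon_i\}.
$$
Then $z_i\in[-1,1]$. The correction changes each of $\varepsilon_i\dot z_i$ and $f_i$ by at most $2\delta$. Hence, almost everywhere,
$$
\varepsilon_i\dot z_i\le f_i(z)-6\delta\le 1. \tag{7}
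$$

**Proposition 2.** Let $H_j=H_{j+1}=\dots=H_{j'}$, where $j\le j'$. Suppose that $w\in\mathcal Q$ satisfies $w\succeq z(t)$ on $[t_{j-1},t_j]$, and that $w_i\ge z_i(t)$ on $[0,t_{j'+1}]$ for every frozen $i$. After $m$ steps (4) with $H=H_j$, we have $w\succeq z(t)$ on $[t_j,t_{j'+1}]$. ◇

*Proof:* Write $h=h_j$ and $b=t_{j'+1}$, and denote the iterates by $w^0,\dots,w^m$. If some state is slow, then $H_{j+1}\ne H_j$, so $j'=j$.

i) *Windows.* Let $\alpha_\ell=t_{j-1}+\ell h$, so that $\alpha_m=t_j$, and let $\beta_0=t_j$. Given $\beta_\ell$, let $X^\ell$ be the entrywise maximum of $z$ over $[\alpha_\ell,\beta_\ell]$. Set
$$
\bar\beta_{\ell+1}=\begin{cases}\min\{b,\;\beta_\ell+(1+2\delta)h\}&\text{if some state is slow},\\ b&\text{otherwise.}\end{cases}
$$
Let $\beta_{\ell+1}$ be the largest number in $[\beta_\ell,\bar\beta_{\ell+1}]$ such that
$$
z_i(t)\le X^\ell_i+\eta\delta\quad\text{for all fast } i\text{ and all }t\in[\beta_\ell,\beta_{\ell+1}]. \tag{8}
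$$
Then
$$
z(t)\preceq X^\ell+2\eta\mathbf 1\quad\text{on }[\alpha_\ell,\beta_{\ell+1}]. \tag{9}
$$
For fast states this follows from (8). By (7), a slow state gains at most $(1+2\delta)h/\varepsilon_i\le2\eta$ after time $\beta_\ell$, and a frozen state gains at most $b/\varepsilon_i\le\eta$.

ii) *One step.* We claim that every state $i$ that is not frozen satisfies
$$
X_i^{\ell+1}\le X_i^\ell+H_{ii}\big(f_i(X^\ell)-\delta\big). \tag{10}
$$
Put $G=f_i(X^\ell)-4\delta\in[-2,1]$. By (7), (9) and Proposition 1(i), almost everywhere on $[\alpha_\ell,\beta_{\ell+1}]$,
$$
z_i(t)\ge X_i^\ell-2\eta\quad\Longrightarrow\quad\varepsilon_i\dot z_i(t)\le G. \tag{11}
$$

Suppose first that $G\le0$. Since $z_i(\alpha_\ell)\le X_i^\ell$, scalar comparison and (11) give
$$
z_i(t)\le X_i^\ell+\max\{-2\eta,\;G(t-\alpha_\ell)/\varepsilon_i\}
$$
on this interval. For $t\ge\alpha_{\ell+1}$, both terms in the maximum are at most $GH_{ii}$, because $H_{ii}\le\eta$ and $H_{ii}\le h/\varepsilon_i$. This proves (10).

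Suppose now that $G>0$. The right side of (10) exceeds $X_i^\ell$, so only $t\in[\beta_\ell,\beta_{\ell+1}]$ needs attention. If $i$ is slow, then (11) gives
$$
z_i(t)\le X_i^\ell+(1+2\delta)H_{ii}G\le X_i^\ell+H_{ii}(G+2\delta),
$$
which implies (10). If $i$ is fast, then (10) follows from (8), since $H_{ii}=\eta$ and $f_i(X^\ell)-\delta>\delta$.

iii) *Domination.* We have $w^0\succeq X^0$. Suppose that $w^\ell\succeq X^\ell$. Proposition 1(ii) and (10) give $w_i^{\ell+1}\ge X_i^{\ell+1}$ for the states that are not frozen. Clipping preserves this inequality because $X_i^{\ell+1}\le1$. For frozen states it holds by hypothesis. Hence $w^m\succeq z(t)$ on $[t_j,\beta_m]$, and it remains to prove that $\beta_m=b$.

iv) *Counting.* Call the step $\ell$ *stalled* if $\beta_{\ell+1}<\bar\beta_{\ell+1}$. By maximality, some fast state $i$ then satisfies $z_i(\beta_{\ell+1})=X_i^\ell+\eta\delta$. We charge the step to this state.

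Let $\ell<\ell'$ be charged to the same state $i$. Since $\alpha_{\ell'}\le t_j\le\beta_{\ell+1}\le\beta_{\ell'}$, the time $\beta_{\ell+1}$ still lies in the window at step $\ell'$. Therefore
$$
z_i(\beta_{\ell'+1})=X_i^{\ell'}+\eta\delta\ge z_i(\beta_{\ell+1})+\eta\delta .
$$
These values lie in $[-1+\eta\delta,1]$, so each state is charged at most $2/(\eta\delta)$ times. The number of stalled steps is thus at most $2nL/\delta^2\le 2\delta m/3$.

If no state is slow, one step that is not stalled already reaches $b$. If some state is slow and $\beta_m<b$, then every step that is not stalled advances $\beta$ by $(1+2\delta)h$. Since $\delta\le1/10$, this gives
$$
\beta_m-t_j\ge(1-2\delta/3)(1+2\delta)\,mh\ge(1+\delta)\,mh=t_{j+1}-t_j ,
$$
which contradicts $\beta_m<b=t_{j+1}$. ∎

*Proof of Theorem 1:* By (7), $z_i(t)\le x_i^0-\eta$ for $t\le\eta\varepsilon_i$. So the initial value of $w_i$ dominates $z_i$ on $[0,\eta\varepsilon_i]$. A frozen state has never been updated, and hence the hypothesis of Proposition 2 on frozen states always holds.

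If $H_j$ is the first nonzero matrix, then $t_j\le\eta\varepsilon_i$ for all $i$. Thus $w\succeq z(t)$ on $[t_{j-1},t_j]$ at the start of the run. We apply Proposition 2 to the successive maximal blocks of equal matrices. The conclusion for each block contains the window hypothesis for the next one.

The last block is infinite and begins at the first index $j$ with $h_j\ge\eta\varepsilon_{\max}$. There $j'$ is arbitrary, so the final point dominates $z(t)$ for all $t\ge t_j$. Since $t_j=(1+\delta)mh_j/\delta$, we have
$$
\varepsilon_{\max}/L\le t_j\le(1+\delta)^2m\,\varepsilon_{\max}/L\le T .
$$
For $t\ge\varepsilon_{\max}/L$, the curve $z$ equals the lower trajectory. This proves the first inequality in (6).

The reflection $x\mapsto\mathbf 1-x$ preserves A1 and A2, maps runs to runs, and exchanges the extreme parameter values. It yields the second inequality. ∎

## IV. Geometry of Robust Basins of Attraction

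### A. From Basins to Circuits

**Theorem 2.** Consider a $d$-sparse monotone switch, and let $r=\sigma/(20L)$. There is a monotone circuit of size at most $(2nL/\sigma)^{Cd}$ whose accepted set $\mathcal U$ has the following property. If $x\in\mathcal Q$, $x'\in\mathbb R^n$ and $\|x'-x\|\le r$, then
$$
x\in\mathcal B(\sigma\mathbf 1)\ \Longrightarrow\ x'\notin\mathcal U\ \Longrightarrow\ x\in\mathcal B(-\sigma\mathbf 1).
$$
In particular, $\mathcal B(\sigma\mathbf 1)\subseteq\mathcal Q\setminus\mathcal U\subseteq\mathcal B(-\sigma\mathbf 1)$. ◇

*Proof:* i) Let $N=\lceil4m/(\eta\delta^2)\rceil$, and let $\rho$ round each entry down to a multiple of $1/N$. Start from $w=\pi(\rho(x'))$, and perform the steps
$$
w\leftarrow\pi\big(\rho(w+Hf(w))\big) \tag{12}
$$
with the matrices of Definition 3. The initial error is at most $r+1/N\le\eta$. Frozen entries are unchanged by rounding. For the other entries, (3) shows that rounding amounts to an error $|e_i|\le\delta/2$ in (4). Hence this is a run from $x$. Let $\mathcal U$ be the set of $x'$ for which the final point fails to satisfy $w\preceq x^*(\sigma\mathbf 1)$.

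ii) If $x\in\mathcal B(\sigma\mathbf 1)$, letting $t\to\infty$ in (6) gives $w\preceq x^*(\sigma\mathbf 1)$. If $w\preceq x^*(\sigma\mathbf 1)$, then (6) gives
$$
\phi(T,x,-\sigma\mathbf 1)\in[0,x^*(\sigma\mathbf 1)]. \tag{13}
$$
Both ends of this interval lie in $\mathcal B(-\sigma\mathbf 1)$ by A3. By monotonicity the whole interval does, and so does $x$.

iii) Represent $w_i$ by the $N$ bits $[w_i\ge l/N]$, $l=1,\dots,N$. Initially these bits are tests on $x'_i$. By Proposition 1(ii), each entry of (12) is an increasing function of at most $d$ entries of $w$. Each new bit is therefore the indicator of an upper set in a grid with at most $(N+1)^d$ points. It is an OR, over the points of this upper set, of an AND of at most $d$ old bits.

One step thus needs at most $nNd(N+1)^d$ gates, and the final comparison is an OR of at most $n$ bits. Since $N=O(nL^2\sigma^{-6})$, the size bound follows from (5). ∎

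**Remark 1.** Sparsity is used only to implement a single step. The theorem also holds, with size $(2nL/\sigma)^C$, for dense networks of the form $f_i(x)=F_i\big(x_i,\sum_{j\ne i}g_{ij}(x_j)\big)$. Here the $g_{ij}$ are nondecreasing with values in $[-1,1]$, and $F_i$ is $L$-Lipschitz on $\mathbb R^2$ and nondecreasing in its second argument. Indeed, rounding each $g_{ij}$ down to a multiple of $\delta/(2nL)$ adds at most $\delta/2$ to the error. The partial sums then take polynomially many values, and they are computed two terms at a time as in part iii). ◇

### B. From Circuits to Basins

Let $\operatorname{sat}$ denote clipping to $[-1,1]$. We use the standard analog implementation of gates, and we feed the output slowly back to the inputs.

**Theorem 3.** Suppose that a monotone circuit of size $S$ separates $\mathcal A_0$ and $\mathcal A_1$ with clearance $r$. Then they are separated by a $3$-sparse monotone switch with $n\le2S$, $L=7/r$, $\sigma=1/8$, and time constants in $\{1,\,32S/r\}$. For each $p\in\mathcal P$, this switch has exactly three fixed points, two asymptotically stable and one unstable. ◇

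*Proof:* i) Tests that are constant on $[-1/2,3/2]^k$ can be eliminated. So we may assume that all thresholds lie in $[-1/2,3/2]$ and that there are no Boolean constants. Introduce a state for each test and each gate, and an *input* state for each variable that is tested. On $[-4,4]^n$, consider
$$
\varepsilon_i\dot x_i=-x_i+3\operatorname{sat}(u_i)+p_i,\qquad|p_i|\le1 .
$$
For an input, $u_i$ is the state $x_{\rm out}$ of the output node and $\varepsilon_i=32S/r$. For a test $\xi_j\ge\theta$, we take $u_i=2(x_j-\theta)/r$. For an AND or an OR gate, $u_i$ is the minimum or the maximum of the states of its arguments. Tests and gates have $\varepsilon_i=1$.

The box is invariant. Substituting $x=8\hat x-4\cdot\mathbf 1$ and dividing by $8$ gives A1 and A2 with the stated constants. The points $\pm3\cdot\mathbf 1+p$ are exponentially stable fixed points, since every $u_i$ is saturated near them. The box $[-4,-1]^n$ is invariant and is attracted to the lower point for every $p$, which gives A3.

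ii) Let the cross-section set the inputs to $x_j=\xi_j$ and the other states to $0$. Take $\xi\in\mathcal A_1$, and call a test or gate *true* if it is true at $\xi-r\mathbf 1$. Up to time $2S$, the inputs move by at most $r/2$, so the true tests have $u_i\ge1$. A test or gate that has had $u_i\ge1$ for two time units satisfies $x_i\ge2-6e^{-2}>1$, and it stays above $1$ while $u_i\ge1$. By induction on depth, the state at time $2S$ lies in
$$
\{x:\ x_j\ge\xi_j-r/2\text{ for all inputs},\ \ x_i\ge1\text{ for all true nodes}\}.
$$
The output is true, so on this set every constrained state has $u_i\ge1$. Hence the set is forward-invariant. The inputs then converge to $3+p_j\ge2$, and the other states converge in turn to $3+p_i$. For $\xi\in\mathcal A_0$, the same argument applied to the nodes that are false at $\xi+r\mathbf 1$ gives convergence to $-3\cdot\mathbf 1+p$.

iii) At a fixed point, put $c=\operatorname{sat}(x_{\rm out})$. The inputs equal $3c+p_j$. The remaining equations determine all other states as nondecreasing piecewise linear functions of $c$. Let $R(c)$ be the resulting output, so that $R(-1)\le-2$ and $R(1)\ge2$.

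A test or gate with a value in $(-1,1)$ has $|u_i|<1$. By induction on depth, its one-sided slopes in $c$ are at least $3$. Thus $R(c)-c$ is strictly increasing on the interval where $|R|<1$, and $c=\operatorname{sat}R(c)$ has exactly one solution $c_0$ besides $\pm1$.

For $c$ slightly above $c_0$, the vector field is nonnegative at the corresponding point. The trajectory of that point increases to the upper fixed point, so the middle fixed point is unstable. ∎

### C. The Equivalence

**Theorem 4.** For all $k$ and all nonempty $\mathcal A_0,\mathcal A_1\subseteq[0,1]^k$,
$$
\tfrac1{112}\,\mathrm{Bas}(\mathcal A_0,\mathcal A_1)\le\mathrm{Circ}(\mathcal A_0,\mathcal A_1)\le\big(2\,\mathrm{Bas}(\mathcal A_0,\mathcal A_1)\big)^{C}.
$$
More generally, if a $d$-sparse monotone switch separates the two sets, then $\mathrm{Circ}(\mathcal A_0,\mathcal A_1)\le(2nL/\sigma)^{Cd}$. ◇

*Proof:* The switch in Theorem 3 has cost at most $112S/r$, which proves the first inequality.

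For the second, compose the circuit of Theorem 2 with the cross-section $\iota$. Every test becomes a test on one variable or a constant. Since $\iota$ maps the unit cube into $\mathcal Q$, it is $1$-Lipschitz. The new circuit therefore separates the sets with clearance $\sigma/(20L)$. The factor $20L/\sigma$ is absorbed by enlarging $C$. ∎

Dividing the input equations in Theorem 3 by $32S/r$ makes all time constants equal, and reduces $\sigma$ by the same factor. Consequently, for fixed $d$, any separation achieved by a $d$-sparse monotone switch with a hierarchy of time scales is also achieved with equal time constants at a polynomially larger cost.

## V. Discussion on Computation

### A. Classifying a Sample

Consider any monotone switch, sparse or not, for which $x^*(\sigma\mathbf 1)$ is known. Perform a run from $x$ and test whether $w\preceq x^*(\sigma\mathbf 1)$. By part ii) of the proof of Theorem 2, the test succeeds on $\mathcal B(\sigma\mathbf 1)$ and fails outside $\mathcal B(-\sigma\mathbf 1)$. Hence it correctly classifies every point whose membership in the basin is the same for all admissible parameters.

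This gives a version of the oracle in [3, Section V-B] with a guaranteed cost. It uses the number (5) of evaluations of $f$, each with accuracy $\sigma/10$. It needs no derivatives, no implicit steps and no reduced model.

### B. An Isostable Between the Extreme Basins

Suppose that the system with $p=-\sigma\mathbf 1$ has an increasing Koopman eigenfunction $s_1$ on $\mathcal B(-\sigma\mathbf 1)$, with eigenvalue $\lambda_1<0$, as in [3, Proposition 4]. Applying $s_1$ to (13) gives
$$
\mathcal B(\sigma\mathbf 1)\subseteq\{x\in\mathcal B(-\sigma\mathbf 1):s_1(x)\le\alpha\},\qquad\alpha=e^{|\lambda_1|T}s_1\big(x^*(\sigma\mathbf 1)\big).
$$
Thus a sublevel set of $s_1$ at an explicit finite level already lies between the two extreme basins.

## VI. Examples

### A. Unions of Order Intervals

A union of intervals can be exponentially larger than the description in Theorem 2. Let $k=2q$. Let $\mathcal A_1$ consist of the points of $\{0,1\}^k$ with $\xi_{2j-1}=\xi_{2j}=1$ for some $j$, and let $\mathcal A_0$ consist of the other points of $\{0,1\}^k$. With thresholds $1/2$ and clearance $1/3$, Theorem 3 gives a switch with $O(q)$ states, $L=21$ and $\sigma=1/8$.

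The $2^q$ points with exactly one nonzero entry in each pair are mapped into $\mathcal B(\sigma\mathbf 1)$. The entrywise maximum of any two of them is mapped outside $\mathcal B(-\sigma\mathbf 1)$. Cross-sections commute with maxima, and order intervals are closed under maxima. So every union of intervals lying between the two extreme basins has at least $2^q$ members.

### B. An Order-Convex Pattern With No Small Realization

Let $k=v^2$, and identify $\{0,1\}^k$ with the bipartite graphs on $v+v$ vertices. Let $\mathcal M_1$ be the set of graphs with a perfect matching, and let $\mathcal M_0$ be the set of the others. The union of the intervals $[0,\xi]$ over $\xi\in\mathcal M_0$ is order-convex, connected and disjoint from $\mathcal M_1$. Nevertheless, the following holds.

**Corollary 1.** Every $d$-sparse monotone switch that separates $\mathcal M_0$ and $\mathcal M_1$ satisfies
$$
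d\,\log(2nL/\sigma)\ge v^{1/3-o(1)},
$$
whatever its time constants are. ◇

*Proof:* Cavalar, Göös, Riazanov, Sofronova and Sokolov [7, Theorem 1] proved that every monotone Boolean circuit for the indicator of $\mathcal M_1$ has size at least $2^{v^{1/3-o(1)}}$. A circuit that separates the two sets with positive clearance accepts $\mathcal M_1$ and rejects $\mathcal M_0$. On Boolean points, each of its tests is a variable or a constant. The claim now follows from Theorem 4. ∎

### C. A Single Inhibitory Interaction

Systems with few interactions that violate monotonicity are often treated as being close to monotone ones [2], [3]. For the shape of basins, one such interaction makes an exponential difference. The construction below is an analog version of the pseudo-complements of Berkowitz [17].

**Proposition 3.** The sets $\mathcal M_0$ and $\mathcal M_1$ are separated by a $3$-sparse switch of cost polynomial in $v$, in which $f_i$ is nondecreasing in $x_j$ for all pairs $i\ne j$ but one. ◇

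*Proof:* Perfect matching is decidable in polynomial time. By De Morgan's laws, it has a circuit with polynomially many AND and OR gates acting on the variables and their negations.

Each state of our system obeys $\varepsilon_i\dot x_i=-x_i+u_i+p_i$, with $|p_i|\le1/(12k)$. The states and their drives are listed below, where $j=1,\dots,k$ and $a_0=b_{k+1}=0$.

| State | Drive $u$ |
|---|---|
| $z_j$ | $0$ |
| $a_j$ | $a_{j-1}+\operatorname{sat}z_j$ |
| $b_j$ | $b_{j+1}+\operatorname{sat}z_j$ |
| $c_j$ | $a_{j-1}+b_{j+1}$ |
| $y$ | $-a_k$ |
| $\bar z_j$ | $3\operatorname{sat}(2(c_j+y))$ |
| gate | $3\operatorname{sat}$ of the minimum or maximum of its arguments |
| $o$ | $3\operatorname{sat}(o+\operatorname{sat}x_{\rm out})$ |

The gates read the $j$-th variable from $z_j$ and its negation from $\bar z_j$. The only inhibition is that of $y$ by $a_k$. Initially $z_j=6\xi_j-3$, and all other states vanish. All time constants equal $1$, except those of $o$ and of the $z_j$.

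While all $|z_j|\ge1$, the states $a,b,c,y$ obey a stable linear system with constant input. At its equilibrium, $c_j+y$ differs from $-\operatorname{sat}z_j$ by at most $(2k+1)/(12k)\le1/4$. Hence there is a time $T_1$, independent of $\xi$ and $p$, after which all literals and gates have the correct sign and modulus at least $1$, for as long as all $|z_j|\ge1$.

Choose the time constant of $o$ so large that $|o|\le1/4$ up to time $T_1$. If $x_{\rm out}\ge1$, the right side of the equation for $o$ is at least $11/12$ on $[-1/4,2]$. The symmetric statement holds if $x_{\rm out}\le-1$. So $o$ reaches $2$ or $-2$, according to the output, by a uniform time $T_2$. Finally, choose the time constant of the $z_j$ so large that $|z_j|\ge1$ up to time $T_2$.

The sets $\{o\ge2\}$ and $\{o\le-2\}$ are forward-invariant, and on them $o$ converges exponentially, independently of the other states. Those states form an acyclic cascade with a globally asymptotically stable equilibrium. This proves the separation and A3.

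Proceeding along the cascade, we can choose an invariant box with half-widths $O(k)$, and half-width $4$ for $o$ and the $z_j$. Rescaling it to $\mathcal Q$ and dividing the equations by a common factor of order $k$ gives A1 with $L=O(1)$ and $1/\sigma=O(k^2)$. The number of states is polynomial in $v$. ∎

## VII. Conclusion

We have shown that, on cross-sections and up to a polynomial change in cost, robust basins of sparse monotone switches separate the same sets as monotone circuits. The proof rests on an explicit scheme whose length is polynomial in $nL/\sigma$ and does not depend on the time constants. As a result, points can be classified efficiently under parametric uncertainty, while some explicit order-convex shapes are out of reach of every small sparse monotone switch.

Our bounds require a positive uncertainty in every equation, and they make no claim about the exact basin of a single finely tuned system. The constants and exponents in (5) have not been optimized. Finding the best exponents, and an adaptive version of the scheme for practical use, remains open.
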